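# Near-Linear Parity Solving on Learned Game Abstractions with Wide Under-Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sağlam et al. learn a finite stochastic game from samples of a Lipschitz system with bounded noise, and show that more data enlarge its winning region. We ask whether data also make the game easier to solve. Suppose that the dimension is fixed, the grid is uniform and fine enough, and the learned bounds on the dynamics are at most a quarter of the noise width apart. Given the learned boxes, we solve the game for any parity objective in time near-linear in the number of grid cells.

This follows from a general theorem. If a given set of $k$ states meets every end component of a stochastic parity game with $d$ priorities, then $k^{O(1)}\log d$ linear passes over the game compute the almost-sure winning region and a policy. With the recent polynomial-time algorithm for $\ell_\infty$-contractions, the remaining work fits within the same time bound. In particular, an ordinary parity game with edge set $E$ and a given feedback vertex set of size $k$ is solvable in time $k^{O(1)}|E|\log d$. For Rabin objectives, the general problem is NP-hard already when one state meets every end component.

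## 1 Introduction

**Motivation.** The framework of Sağlam et al. (2025) learns two sets for each grid cell and input. An over-approximation contains all possible successor cells. An under-approximation contains cells that are reached with positive probability. These sets define a game whose solution is a controller. Accuracy requires a fine grid, so the cost of solving the game as the grid is refined matters.

**Challenges.** The ranks used in that framework for Büchi objectives have a range that grows with the grid, and its authors expect parity and Rabin objectives to be less tractable still. Parity games have since been reported to be solvable in polynomial time (OpenAI 2026; Fearnley 2026), but with a large exponent in the number of vertices. None of these bounds uses the fact that a learned under-approximation is a box whose width does not shrink with the cells.

**Contribution.** We show that wide under-approximations force almost every play through a set of *hubs*, whose size is bounded independently of the grid. We then reduce any stochastic parity game exactly to a game on its hubs, and solve that game with few passes over the original. In fixed dimension and under the data condition above, parity objectives thus take near-linear time in the grid size, for any number of priorities.

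## 2 Overview

**Running Example.** Take the planar robot of Sağlam et al., with Lipschitz constant $1$ and noise in $[-1.5,1.5]^2$, on a $30\times30$ workspace. Cells of side $0.01$ give nine million states. Once the dynamics are known to within intervals of length $0.75$, every under-approximation inside the workspace contains $150\times150$ cells. Mark every 150th cell in each direction. Each of these under-approximations then contains one of the $400$ marked cells. No more marks are needed on any finer grid.

**Problem Statement.** Given the learned boxes and a parity objective, we want the exact almost-sure winning region of the abstract game and a winning policy. The time should be close to that needed to read the boxes.

**Existing Approaches.** Such games are solved by nested fixpoints (Banerjee et al. 2023), by recursion (Sağlam and Schmuck 2023), or by gadgets that produce an ordinary parity game (Chatterjee, Jurdziński, and Henzinger 2003).

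**Limitation.** The iteration bounds of these methods grow with the number of cells. One also cannot replace each path between marked cells by an edge carrying its largest priority. If chance chooses between a loop of priority $1$ and a loop of priority $2$, the controller wins although one loop is odd.

**Contribution.** We proceed in three steps.

① A grid-independent number of samples yields a hub set of grid-independent size, and later samples preserve it (Sec. 3).

② The stochastic game is equivalent to a non-stochastic parity game on the hubs. This game has exponentially many moves, but one pass decides whether a move is legal (Sec. 4).

③ The hub game reduces to a few instances with only $k^{O(1)}$ priorities each. Each instance is a contraction in $k$ dimensions (Sec. 5).

Sec. 6 combines the steps. All proofs are in the appendix.

## 3 Learning Hubs

### 3.1 Abstract Parity Games

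An *abstract game* $\mathcal G$ has a finite state set $S$ and priorities $p:S\to\{1,\dots,d\}$. Without loss of generality, $2\le d\le|S|+1$. Each state has at least one action, and each action $a$ has sets $\underline F(a)\subseteq\overline F(a)\subseteq S$ with $\overline F(a)\ne\emptyset$.

In a round, Player 0 picks an action $a$ of the current state and Player 1 picks $t\in\overline F(a)$. The next state is drawn uniformly from $\underline F(a)\cup\{t\}$. Player 0 wins if the largest priority seen infinitely often is even. We write $\mathsf{Win}_0$ for her almost-sure winning region.

This is the game of Sağlam et al., with fair vertices read as random vertices. It also covers ordinary, fair and stochastic parity games (App. B).

A positional policy $\pi$ defines edges $s\to t$ for $t\in\overline F(\pi(s))$. An *end component* (EC) of $\pi$ is a set $C$ that induces a strongly connected graph with at least one edge and satisfies $\underline F(\pi(s))\subseteq C$ for all $s\in C$.

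**Definition 1.** A *hub set* is a set $H\subseteq S$ that meets every EC of every positional policy. We put $k=\max\{|H|,2\}$.

Any set that meets all under-approximations is a hub set.

### 3.2 Hubs from Samples

The system is $x^+=f(x,u)+w$ on a box $\mathcal X\subset\mathbb R^n$, with $n$ fixed and a finite input set $\mathcal U$. The map $f$ is $L$-Lipschitz in $x$ for the maximum norm. The noise has support $\Omega=[l,r]$, with side lengths $\omega_j>0$. Samples $(x_i,u_i,x_i^+)$ give the coordinatewise bounds $\check f\le f\le\hat f$, where

$$\check f(x,u)=\max_{i:u_i=u}\big(x_i^+-L\|x-x_i\|\big)-r,\qquad \hat f(x,u)=\min_{i:u_i=u}\big(x_i^++L\|x-x_i\|\big)-l.$$

Divide $\mathcal X$ into cubes of side $\eta$. Following Sağlam et al., for a cell $R$ and an input $u$:

- $\underline F(R,u)$ consists of the cells contained in $[\sup_R\hat f+l,\ \inf_R\check f+r]$.
- $\overline F(R,u)$ consists of the cells meeting $[\inf_R\check f+l,\ \sup_R\hat f+r]$.

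We add an absorbing state $\mathsf{out}$ of priority $1$ to each set whose box is not contained in $\mathcal X$. Its presence in $\underline F$ is harmless, since a winning policy never uses an action that has it in $\overline F$.

The *learned game* is the product with a deterministic parity automaton that has state set $Q$ and reads the current cell. Each successor set is therefore a box of cells paired with one automaton state, possibly together with $\mathsf{out}$.

Call the data *adequate* if $\hat f_j-\check f_j\le\omega_j/4$ on $\mathcal X\times\mathcal U$ for all $j$. Let $K=\lceil 2^n\operatorname{vol}(\mathcal X)/\operatorname{vol}(\Omega)\rceil$.

**Theorem 1.**

(a) *Suppose the data are adequate and $(L+2)\eta\le\min_j\omega_j/4$. Then the learned game has an explicit hub set of size at most $K|Q|+1$. It remains a hub set under all further samples.*

(b) *Divide $\mathcal X$ into $P$ congruent boxes whose diameter $\Delta$ satisfies $L\Delta\le\min_j\omega_j/32$. Let $\beta>0$ bound from below the probability of each of the events $w_j\le l_j+\omega_j/16$ and $w_j\ge r_j-\omega_j/16$. Draw $N$ independent samples, with $(x_i,u_i)$ uniform and the noise independent of $(x_i,u_i)$. If*

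$$N\ge\frac{P|\mathcal U|}{\beta}\ln\frac{2nP|\mathcal U|}{\alpha},$$

*then the data are adequate with probability at least $1-\alpha$.*

## 4 Reducing a Game to Its Hubs

Fix an abstract game and a hub set $H$. Let $\tau=\sum_a|\overline F(a)|$ for an explicitly given game. Let $\tau=|S||\mathcal U|\log^n|S|$ for a learned game given by the corners of its boxes. A *sweep* is a computation taking time $O(\tau)$.

**Excursion Games.** Put $\gamma=2k+1$, $\mathsf{win}=2\gamma d$ and $\mathsf{ban}=2\gamma d+1$. Order the *labels* $\Lambda=\{1,\dots,\mathsf{ban}\}$ by

$$\mathsf{ban}\prec\dots\prec5\prec3\prec1\prec2\prec4\prec\dots\prec\mathsf{win}.$$

For $h\in H$ and $m\in\Lambda^H$, the *excursion game* $\mathcal G[h,m]$ has the states $(S\setminus H)\cup\{h\}$, with priorities $\gamma p(s)$, and one *exit* $\bar g$ for each $g\in H$. In all original successor sets, each hub $g$, including $h$, is replaced by $\bar g$. The exit $\bar g$ has priority $m(g)$ and a single action with $\underline F=\overline F=\{h\}$.

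We call $m$ *valid at $h$* if Player 0 wins $\mathcal G[h,m]$ almost surely from $h$.

**Lemma 1.** *One sweep decides whether $m$ is valid at $h$ and, if so, returns a winning positional policy. This policy cannot reach an exit labelled $\mathsf{ban}$. The valid vectors are upward closed under $\preceq$. The constant vector $\mathsf{win}$ is valid and the constant vector $\mathsf{ban}$ is not.*

**The Hub Game.** The game $\mathcal H$ is played on $H$. At $h$, Player 0 announces a vector $m$ valid at $h$. Player 1 picks a hub $g$ with $m(g)\ne\mathsf{ban}$. The label $m(g)$ is recorded and play moves to $g$. Player 0 wins if the largest label recorded infinitely often is **odd**.

An even label is thus help that Player 0 borrows for one excursion. She must repay it around every cycle by accepting a larger odd label. Let $W$ be her winning region in $\mathcal H$.

**Hub Measures.** Consider integer vectors indexed by the odd *levels* $c\le d$, ordered lexicographically from the highest level. Add a greatest element $\top$. Given a map $\rho$ from $H$ to this order and a hub $h$ with $\rho(h)\ne\top$, define

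$$m_h^\rho(g)=\begin{cases}\gamma c+1&\text{if }\rho(g)<\rho(h),\\ 1&\text{if }\rho(g)=\rho(h),\\ \gamma c&\text{if }\rho(h)<\rho(g)<\top,\\ \mathsf{ban}&\text{if }\rho(g)=\top,\end{cases}\tag{1}$$

where $c$ is the highest level at which $\rho(g)$ and $\rho(h)$ differ. We call $\rho$ a *hub measure* if $m_h^\rho$ is valid at $h$ whenever $\rho(h)\ne\top$.

**Theorem 2.** *We have $W=\mathsf{Win}_0\cap H$. Every hub measure equals $\top$ outside $W$, and some hub measure differs from $\top$ on all of $W$.*

*Given $W$ and a positional winning strategy on $W$ in $\mathcal H$, a further $O(k)$ sweeps compute $\mathsf{Win}_0$ and an almost-surely winning policy that remembers only the last hub visited.*

This already gives a simple lifting algorithm that stores ranks only at the hubs.

**Theorem 3.** *Let $t=\lceil d/2\rceil$. Given $H$, lifting computes $\mathsf{Win}_0$ and a winning policy in*

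$$O\!\left(k^3\binom{\lceil\log_2k\rceil+t+1}{t}\right)$$

*sweeps, each with bookkeeping polynomial in $k$ and $d$. For fixed $d$, this is $O(k^3\log^t k)$ sweeps.*

## 5 Solving the Hub Game

For many priorities, the bound of Theorem 3 is not polynomial in $k$. We improve it using the following results.

**Fact 1.** *Let $\Phi:[-1,1]^k\to[-1,1]^k$ be a $(1-\delta)$-contraction in the maximum norm, given by an oracle. A point $v$ with $\|\Phi(v)-v\|\le\varepsilon$ can be found*

(a) *with $O(k^2\log(1/\varepsilon))$ queries (Chen, Li, and Yannakakis 2024, Thm. 1);*

(b) *with both queries and time polynomial in $k$, $\log(1/\delta)$ and $\log(1/\varepsilon)$ (OpenAI 2026; see Fearnley 2026, Thm. 4.1).*

Part (b) is from recent preprints. We use it only to bound the time spent between sweeps. Part (a) suffices for all sweep counts.

**Few Labels.** Let $T\subseteq\Lambda$ contain $\mathsf{ban}$ and $\mathsf{win}$. The game $\mathcal H_T$ restricts Player 0 to vectors in $T^H$. Her winning region in it is $W_T\subseteq W$.

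**Lemma 2.** *With $(k|T|)^{O(1)}$ sweeps, and as much further time by Fact 1(b), one can compute $W_T$, a positional winning strategy on $W_T$, and a graph $\Gamma_T$ on $H\setminus W_T$. The edges of $\Gamma_T$ have labels $e(h,g)\in T\setminus\{\mathsf{ban}\}$, and:*

1. *the largest label on every cycle of $\Gamma_T$ is even;*
2. *if $h\notin W_T$ and $m\in T^H$ is valid at $h$, then some edge $(h,g)$ has $m(g)\succeq e(h,g)$.*

**Finding the Labels.** Taking $T=\Lambda$ costs a polynomial in $d$, and $d$ can be as large as the game. A positional strategy in $\mathcal H$ uses at most $k^2$ labels, however, and $\Gamma_T$ shows where a missing label must lie. A *gap* of $T$ is the set of labels strictly between two $\prec$-consecutive members of $T$.

> **Algorithm 1.** Give every label weight $1$. Repeat the following $k^2\lceil6\ln|\Lambda|\rceil$ times.
>
> 1. Choose $T\supseteq\{\mathsf{ban},\mathsf{win}\}$ with $|T|\le2k^4+2$ such that each gap has at most a $1/(2k^4)$ fraction of the total weight.
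> 2. Solve $\mathcal H_T$ by Lemma 2.
> 3. Double the weight of every label that lies in the gap immediately below some edge label of $\Gamma_T$.
>
> Return the largest $W_T$ found, with its strategy.

**Theorem 4.** *Algorithm 1 returns $W$. Hence, given an abstract parity game and a hub set, $k^{O(1)}\log d$ sweeps compute $\mathsf{Win}_0$ and a winning policy. With Fact 1(b), the total time is $k^{O(1)}\tau\log d$. The exponent is an absolute constant.*

## 6 End-to-End Efficiency

Theorems 1 and 4 answer our question.

**Corollary 1.** *Fix the dimension $n$ and assume the conditions of Theorem 1(a). Given its boxes, and using Fact 1(b), the learned parity game can be solved in time*

$$(K|Q|+1)^{O(1)}\cdot|S|\,|\mathcal U|\log^{n+1}|S|.$$

*The same bound holds after any further samples.*

If the data are adequate only in part of the workspace, Theorem 4 still applies after adding the states of the remaining cells to $H$.

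Every EC contains a cycle, so a directed feedback vertex set is also a hub set.

**Corollary 2.** *Consider an ordinary, fair or stochastic parity game with edge set $E$, $d$ priorities and a given directed feedback vertex set of size $k\ge2$. Using Fact 1(b), its winning region (almost-sure in the stochastic case) can be computed in time $k^{O(1)}|E|\log d$.*

Other $\omega$-regular objectives enter Corollary 1 through a parity automaton, at a cost polynomial in its size. Theorem 4 itself does not extend to Rabin conditions unless P = NP.

**Theorem 5.** *Deciding almost-sure winning in explicitly given abstract games with a Rabin objective is NP-hard, even if one state belongs to every under-approximation.*

## 7 Conclusion

On fine uniform grids, adequate data confine the difficulty of a learned parity game to a set of hubs. Their number depends on the automaton and on the volume ratio of workspace to noise. In fixed dimension, the grid contributes only a near-linear factor.

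These results are asymptotic and we have not implemented them. Small noise gives many hubs. The exponent in Theorem 4 is large, so Theorem 3 is the natural algorithm for objectives with few priorities.

## References

- Auger, Coucheney, and Strozecki. 2014. Finding optimal strategies of almost acyclic simple stochastic games. *TAMC*.
- Banerjee, Majumdar, Mallik, Schmuck, and Soudjani. 2023. Fast symbolic algorithms for omega-regular games under strong transition fairness. *TheoretiCS*.
- Braverman, Grigo, and Rojas. 2012. Noise vs computational intractability in dynamics. arXiv:1201.0488.
- Chatterjee. 2008. Linear time algorithm for weak parity games. Preprint.
- Chatterjee, de Alfaro, and Henzinger. 2005. The complexity of stochastic Rabin and Streett games. *ICALP*.
- Chatterjee, Jurdziński, and Henzinger. 2003. Simple stochastic parity games. *CSL*.
- Chen, Li, and Yannakakis. 2024. Computing a fixed point of contraction maps in polynomial queries. arXiv:2403.19911.
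- Clarkson. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*.
- Czerwiński, Daviaud, Fijalkow, Jurdziński, Lazić, and Parys. 2019. Universal trees grow inside separating automata. arXiv:1807.10546.
- de Alfaro. 1997. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford.
- Fearnley. 2026. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217.
- Fearnley and Schewe. 2012. Time and parallelizability results for parity games with bounded treewidth. *ICALP*.
- Gajarský, Lampis, Makino, Mitsou, and Ordyniak. 2015. Parameterized algorithms for parity games. *MFCS*.
- Huang, Roberts, and Calliess. 2023. Lipschitz interpolation: non-parametric convergence under bounded stochastic noise. arXiv:2310.07039.
- Jurdziński. 1998. Deciding the winner in parity games is in UP ∩ co-UP. *IPL*.
- Jurdziński and Lazić. 2017. Succinct progress measures for solving parity games. *LICS*.
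- Majumdar, Mallik, Schmuck, and Soudjani. 2024. Symbolic control for stochastic systems via finite parity games. arXiv:2101.00834.
- OpenAI. 2026. Strongly polynomial linear programming. Preprint.
- *Polynomially many queries suffice for black-box nested fixpoint evaluation.* 2026. arXiv:2612.42286.
- Sağlam, Nazeri, Abate, Soudjani, and Schmuck. 2025. Incremental data-driven policy synthesis via game abstractions. arXiv:2511.11545.
- Sağlam and Schmuck. 2023. Solving odd-fair parity games. *FSTTCS*.
- Walukiewicz. 2001. Pushdown processes: games and model-checking. *Information and Computation*.
- Zwick and Paterson. 1996. The complexity of mean payoff games on graphs. *TCS*.

## A Related Work

**Abstractions and Noise.** The game construction is due to Majumdar et al. (2024), and its data-driven version to Sağlam et al. (2025). Theorem 1(b) is a standard covering argument; Huang, Roberts, and Calliess (2023) give convergence rates for Lipschitz interpolation. Braverman, Grigo, and Rojas (2012) observe that a noisy system on a compact space has finitely many ergodic measures, because each support contains a noise ball. Theorem 1(a) rests on the same geometric idea.

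**Parameterized Game Solving.** The closest algorithmic work is by Gajarský et al. (2015). They solve ordinary parity games with a small directed feedback vertex set, with superpolynomial dependence on its size. Auger, Coucheney, and Strozecki (2014) study this parameter for simple stochastic games. A hub set can be much smaller, since it need not meet cycles that chance eventually leaves. We know of no earlier bound for either parameter that is polynomial in it and near-linear in the size of a parity game with arbitrarily many priorities.

**Techniques.** Games in which a player announces the outcome of an excursion appear for pushdown systems (Walukiewicz 2001) and bounded treewidth (Fearnley and Schewe 2012). Our validity test also accounts for chance. Lemma 1 adapts the attractor algorithm for weak parity games (Chatterjee 2008).

Lemma 2 uses the classical reduction to discounted games (Jurdziński 1998; Zwick and Paterson 1996). Contractions are also used for black-box nested fixpoints in arXiv:2612.42286, and we claim no novelty for that route. Algorithm 1 applies the reweighting of Clarkson (1995) to priorities.

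## B Notation

Times refer to a word RAM with logarithmic word size. An EC or a labelled cycle is *even* or *odd* according to its largest priority or label. Replacing a member of a list by a $\succeq$-larger one preserves an even maximum.

We use three standard facts.

- **(S1)** In an abstract parity or Rabin game, one positional policy wins almost surely from all of $\mathsf{Win}_0$ (Chatterjee, Jurdziński, and Henzinger 2003; Chatterjee, de Alfaro, and Henzinger 2005). None of its edges leaves $\mathsf{Win}_0$.
- **(S2)** Under a positional policy, the states visited infinitely often almost surely form an EC. Player 1 can realize each reachable EC in this way with positive probability (de Alfaro 1997).
- **(S3)** Finite ordinary parity games, such as $\mathcal H_T$, are positionally determined.

A graph game is encoded as follows. A Player 0 vertex has one action per edge, with singleton successor sets. Any other vertex has one action, whose $\overline F$ is its successor set. Its $\underline F$ is empty for a Player 1 vertex, the set of fair successors for a fair vertex, and $\overline F$ for a random vertex.

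Player 0 also has positional strategies in fair parity games (Banerjee et al. 2023). The sets visited infinitely often by their fair plays are exactly the reachable ECs. The fair and almost-sure winning regions therefore agree.

## C Supplementary Material for Sec. 3

### Proof of Theorem 1

(a) Both bounds are $L$-Lipschitz. So the box defining $\underline F(R,u)$ has $j$-th side at least

$$\omega_j-\omega_j/4-L\eta\ \ge\ \omega_j/2+2\eta.$$

If this box lies in $\mathcal X$, it contains at least $q_j=\lceil\omega_j/(2\eta)\rceil$ consecutive whole cells in direction $j$.

Number the cells from $1$ in each direction, and mark those whose $j$-th index is divisible by $q_j$ for all $j$. At most $K$ cells are marked. Let $H$ consist of $\mathsf{out}$ and all pairs of a marked cell and an automaton state. Every under-approximation meets $H$, so every EC does. Further samples only tighten the bounds, so the data remain adequate.

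(b) There are $2nP|\mathcal U|$ combinations of a box, an input and one of the stated noise events. Each sample realizes a given combination with probability at least $\beta/(P|\mathcal U|)$. By the union bound, all are realized with probability at least $1-\alpha$.

On that event, fix $(x,u)$ and $j$. Take a sample with input $u$, state in the box of $x$, and $w_j\le l_j+\omega_j/16$. It gives

$$\hat f_j(x,u)\le f_j(x,u)+2L\Delta+\omega_j/16\le f_j(x,u)+\omega_j/8.$$

Symmetrically, $\check f_j\ge f_j-\omega_j/8$. ∎

## D Supplementary Material for Sec. 4

### Proof of Lemma 1

**End components.** An EC of $\mathcal G[h,m]$ that avoids $h$ also avoids all exits. It would then be an EC of $\mathcal G$ missing $H$. So every EC contains $h$, and hence an exit. By (S2), a positional policy wins from $h$ exactly when all its ECs are even. With (S1), this gives upward closure and the claims about constant vectors.

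For a positional policy, every bottom strongly connected component (SCC) of its edge graph is an EC, and so contains $h$. The set reachable from $h$ is therefore itself an EC. If the policy wins, this set contains no exit labelled $\mathsf{ban}$.

**Colouring.** Regard states and actions as vertices. Process the occurring priorities $c$ in decreasing order. In *phase $c$*, give colour $c\bmod2$ to all uncoloured states of priority $c$. Then apply the rules for that colour to uncoloured vertices until none applies.

- *Colour 0.* Colour an action $a$ if some state of $\underline F(a)$, or every state of $\overline F(a)$, has colour 0. Colour a state if one of its actions has colour 0.
- *Colour 1.* Colour an action $a$ if some state of $\overline F(a)$ has colour 1. Colour a state if all its actions have colour 1.

The following invariant holds initially, and each set of rules restores it at the end of its phase.

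**(I)** Every uncoloured state has an uncoloured action and no action of colour 0. For every uncoloured action $a$, the set $\underline F(a)$ is uncoloured, and $\overline F(a)$ contains an uncoloured state and no state of colour 1.

All states, and hence all actions, are eventually coloured. The phase of a state is at least its priority. We show that $m$ is valid exactly when $h$ has colour 0.

**Suppose $h$ has colour 0.** At a state coloured by the colour 0 rule, let $\pi$ choose the action that triggered the rule. At any other state, choose an action that was uncoloured at the start of that state's phase. By (I), the chosen action was uncoloured at that time in both cases.

Let $C$ be an EC of $\pi$, and let $c$ be the largest phase of its states. Suppose $c$ is odd. Then $h\in C$ has a smaller phase, so $C$ has an edge $s\to t$ from a smaller phase to phase $c$. The action $\pi(s)$ was uncoloured after phase $c$ but had a successor of colour 1. This contradicts (I), so $c$ is even.

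The first state of $C$ to be coloured was not coloured by a rule, since the rule would supply an earlier state of $C$. That state thus has priority $c$, and $C$ is even.

**Suppose $h$ has colour 1.** Fix any positional policy $\pi$. For an action $a$ of colour 1, let $t(a)$ be the state that triggered its colouring. For an action of colour 0, let $t(a)\in\overline F(a)$ be a state that was uncoloured at the start of the phase of $a$.

Draw edges from $s$ to $\pi(s)$, and from $a$ to $\underline F(a)\cup\{t(a)\}$. Let $C$ be the set of vertices reachable from $h$. The states of a bottom SCC of $C$ form an EC, which contains $h$. So $C$ is strongly connected and its states form an EC.

Let $c$ be the largest phase in $C$, and suppose it is even. Then some edge $x\to y$ of $C$ goes from a smaller phase to phase $c$, and $y$ has colour 0. Invariant (I) excludes that $x$ is a state or that $y\in\underline F(x)$. The choice of $t$ excludes $y=t(x)$. Hence $c$ is odd.

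As before, the first vertex of $C$ to be coloured was not coloured by a rule. It is a state of priority $c$, so $\pi$ has an odd EC.

**Time.** Radix-sort the priorities and propagate colours with counters. For explicit games this takes time $O(\tau)$.

For learned games, let each exit occupy the grid position of its hub. Split each successor box into $O(\log^n|S|)$ disjoint products of dyadic index intervals. Each state lies in $O(\log^n|S|)$ such products, and updates their counters when it is coloured. A product notifies the actions that use it at most three times: at its first state of either colour, and when all its states have colour 0. The total is again $O(\tau)$. ∎

### Proof of Theorem 2

**Step 1: some hub measure differs from $\top$ on $J=\mathsf{Win}_0\cap H$.**

Take $\pi$ from (S1), and set $\rho=\top$ outside $J$. An *excursion* of $h\in J$ is an EC of $\pi$ in the excursion game at $h$; this does not depend on the labels. Its exits belong to hubs in $J$. Its *height* is the largest $p(s)$ among its non-exit states. We must choose $\rho$ so that every excursion is even under (1).

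A family of excursions defines a graph on hubs, with $h\to g$ if some excursion of $h$ in the family contains $\bar g$. We use the following observation.

**(∗)** If a nonempty family has all its hubs and exits in $D$, and its graph on $D$ is strongly connected, then its largest height is even.

Indeed, identify each exit with its hub. The union of the excursions is then an EC of $\pi$ in $\mathcal G$ that meets $\mathsf{Win}_0$, so it is even.

We define $\rho$ recursively. A call at level $c$ receives a set of hubs that agree above level $c$. It also receives a family of their excursions, with exits in that set and heights at most $c+1$. The first call is at the largest odd $c\le d$, with $J$ and all excursions.

A call first discards the excursions of height $c+1$. These will be even, since their exit labels are at most $\gamma c+1<\gamma(c+1)$. While hubs remain, it repeats the following.

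1. Take a bottom SCC $D$ of the graph on the remaining hubs. Give its hubs the next value in $1,2,\dots$ at level $c$.
2. The remaining excursions of hubs in $D$ have exits in $D$. By (∗), their heights are at most $c-1$. If $c>1$, pass $D$ and these excursions to level $c-2$. If $c=1$, there are no such excursions.
3. Remove $D$, and discard every remaining excursion of another hub that has an exit in $D$. That exit will have label $\gamma c+1$, which is even and is the largest priority in the excursion.

Every excursion is eventually discarded, so all are even.

**Step 2: if $\rho$ is a hub measure and $\rho(h)\ne\top$, then $h\in W$.**

Let $\operatorname{rk}(h)\in\{1,\dots,k\}$ be the position of $\rho(h)$ among the distinct values of $\rho$, in increasing order. In $m_h^\rho$, add $2(k-\operatorname{rk}(h))$ to all labels other than $1$ and $\mathsf{ban}$. Labels of level $c$ stay in $[\gamma c,\gamma(c+1))$ and keep their parities and relative order. The vector therefore remains valid. Let Player 0 announce it at $h$. Play then stays where $\rho\ne\top$.

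Consider a cycle of this strategy. If $\rho$ is constant on it, all its labels are $1$. Otherwise, let $c$ be the highest level that varies on it.

Some edge goes from a hub $h$ with least $c$-component to a hub with a larger one. Its label $\gamma c+2(k-\operatorname{rk}(h))$ is odd. An edge with an even label of level $c$ starts at a hub of position at least $\operatorname{rk}(h)+1$, so its label is smaller. Labels of lower levels are also smaller. Every cycle is thus odd, and the strategy wins.

**Step 3: $W\subseteq\mathsf{Win}_0$.**

Let $(m_h)_{h\in W}$ be a positional winning strategy in $\mathcal H$, and let $\pi_h$ win $\mathcal G[h,m_h]$. In $\mathcal G$, follow $\pi_h$ from each visit to $h$ until the next hub. Banned exits are unreachable, so all visited hubs lie in $W$.

This policy is positional on pairs $(h,s)$, where $h$ is the last hub. Let $C$ be a reachable EC of that product. It contains a pair $(h,h)$, since otherwise it would give an EC of $\mathcal G$ missing $H$.

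For each first coordinate $h$ occurring in $C$, let $C_h$ consist of:

- the states $s$ with $(h,s)\in C$;
- the exits $\bar g$ for which $C$ has an edge from some $(h,s)$ to $(g,g)$.

The set $C_h$ is closed under $\underline F$. Within it, every element is reachable from $h$ and can reach an exit. So $C_h$ is an EC of $\pi_h$ in $\mathcal G[h,m_h]$, and it is even.

The edges $h\to g$ with $\bar g\in C_h$ form a strongly connected subgraph of the winning strategy. Their largest label lies on a cycle, so it is odd. Suppose the largest priority $\gamma p(s)$ in $C$ were odd too. The larger of these two odd numbers would then be the maximum of some $C_h$, a contradiction. Hence $C$ is even, and the policy wins by (S2).

Steps 1–3 prove the first part of the theorem.

**Step 4: the other states.**

Let $Y$ be the largest subset of $S\setminus(H\setminus W)$ in which every state has an action with $\overline F(a)\subseteq Y$. One sweep of the colour 1 rules, started from $H\setminus W$, computes its complement.

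By (S1), $\mathsf{Win}_0\subseteq Y$. Conversely, a positional policy that stays in $Y$ almost surely reaches a hub, by (S2). That hub is in $W$, and Step 3 applies from there. So $Y=\mathsf{Win}_0$. Computing the policies $\pi_h$ takes at most $k$ more sweeps. ∎

### Proof of Theorem 3

There is an ordered tree of height $t$, with at most

$$M=2k\binom{\lceil\log_2k\rceil+t+1}{t}$$

leaves, into which every ordered tree of height $t$ with at most $k$ leaves embeds. Its leaves can be compared and enumerated in order with polynomial overhead (Jurdziński and Lazić 2017; Czerwiński et al. 2019, Thm. 2.2).

An embedding preserves the order of leaves and their highest differing level. The hub measure of Step 1 therefore gives a hub measure $\rho^*$ with values in these leaves and $\top$.

Start with $\rho$ equal to the least leaf everywhere. While some $h$ with $\rho(h)\ne\top$ has an invalid vector $m_h^\rho$, advance $\rho(h)$ to the next leaf, or to $\top$ after the last one.

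For fixed $\rho(h)$, the label in (1) is $\preceq$-nonincreasing in $\rho(g)$. So if $\rho\le\rho^*$ and $\rho(h)=\rho^*(h)\ne\top$, then $m_h^\rho\succeq m_h^{\rho^*}$, and $m_h^\rho$ is valid. Hence $\rho\le\rho^*$ throughout.

The final $\rho$ is a hub measure that differs from $\top$ exactly on $W$. There are at most $kM$ advances, and at most $k$ sweeps find the next one. Step 2 and Theorem 2 finish the computation. ∎

## E Supplementary Material for Sec. 5

### Proof of Lemma 2

**The contraction.** Choose a strictly increasing, parity-preserving map $\iota:T\to\{1,\dots,2|T|\}$. Put

$$\sigma=k^{-2|T|},\qquad \operatorname{wt}(c)=\sigma(-k)^{\iota(c)},\qquad \delta=\frac{\sigma}{10k^2}.$$

The weights lie in $[-1,1]$ and increase along $\prec$. On a simple cycle of hubs, their sum has absolute value at least $\sigma$. It is positive exactly when the cycle is even.

For $v\in[-1,1]^H$, define $\operatorname{val}_v(g,\mathsf{ban})=-\infty$ and, for all other $c\in T$,

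$$\operatorname{val}_v(g,c)=\delta\operatorname{wt}(c)+(1-\delta)v(g).$$

Let

$$\Phi(v)(h)=\min_{m\in T^H\text{ valid at }h}\ \max_{g\in H}\ \operatorname{val}_v(g,m(g)).$$

By Lemma 1, a valid vector exists and none is constantly $\mathsf{ban}$. So $\Phi$ is a $(1-\delta)$-contraction of $[-1,1]^H$.

For a threshold $\theta$, let $m_\theta(g)$ be the $\prec$-greatest $c\in T$ with $\operatorname{val}_v(g,c)\le\theta$. By upward closure, $\Phi(v)(h)\le\theta$ exactly when $m_\theta$ is valid at $h$. There are at most $k|T|$ candidate values for $\Phi(v)(h)$. Thus $k^2|T|$ sweeps evaluate $\Phi$ exactly and find minimizing vectors.

Fact 1 now gives, within the stated bounds, a point $v$ with $\|\Phi(v)-v\|\le\delta^2$.

**Reading off the solution.** Call a move $(h,g,c)$ with $c\ne\mathsf{ban}$ *low* if $\operatorname{val}_v(g,c)\le\Phi(v)(h)$, and *high* if $\operatorname{val}_v(g,c)\ge\Phi(v)(h)$. A low move satisfies

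$$\delta\operatorname{wt}(c)+(1-\delta)v(g)\le v(h)+\delta^2.$$

This implies, for a low move and for a cycle of low moves respectively,

$$v(g)\le v(h)+3\delta,\qquad \sum\operatorname{wt}(c)\le\sum\big(v(h)+\delta\big).\tag{2}$$

High moves satisfy the reverse inequalities, with $-3\delta$ and $-\delta$.

Every hub has a move that is both low and high. Following such moves from $h$ leads to a simple cycle, on which $v$ differs from $v(h)$ by at most $3k\delta$. Therefore

$$\sigma\le k\big(|v(h)|+3k\delta+\delta\big),$$

which gives $|v(h)|>3\delta$ for every $h$.

By (2), low moves keep the set $\{v<0\}$ closed. Their simple cycles in this set have negative weight, so they are odd. A minimizing vector allows only low moves, so these vectors win on $\{v<0\}$.

Likewise, high moves keep $\{v>0\}$ closed, and their cycles there are even. Every valid vector in $T^H$ allows a high move, so Player 1 wins on this set. Hence $W_T=\{v<0\}$.

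For $h\notin W_T$, put the edge $(h,g)$ into $\Gamma_T$ if some move $(h,g,c)$ is high. Let $e(h,g)$ be the $\prec$-least such $c$. Both required properties follow. ∎

### Proof of Theorem 4

**Choosing $T$.** Scan $\Lambda$ in the order $\prec$. Select a label whenever the weight accumulated since the last selection, including that label, exceeds a $1/(2k^4)$ fraction of the total. Add $\mathsf{ban}$ and $\mathsf{win}$. This implements line 1.

**An unsuccessful round finds a useful label.** By (S3), Player 0 has a positional strategy that wins on $W$ in $\mathcal H$. Let $T^*$ be its set of labels, so $|T^*|\le k^2$. We claim that if $W_T\ne W$, then line 3 doubles the weight of a label in $T^*$.

Suppose no such label is doubled. Let $h\notin W_T$, and let $m\in(T\cup T^*)^H$ be valid at $h$. Round each entry of $m$ up, in the order $\prec$, to the nearest member of $T$. The result $m'$ is valid. So some edge of $\Gamma_T$ has $m'(g)\succeq e(h,g)$.

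No label of $T\cup T^*$ lies in the gap immediately below $e(h,g)$. Hence $m(g)\succeq e(h,g)$ as well. Player 1 can therefore always follow $\Gamma_T$ in $\mathcal H_{T\cup T^*}$, recording labels that are $\succeq$ its edge labels. All resulting cycles are even, so he wins from $H\setminus W_T$. Thus $W=W_{T\cup T^*}\subseteq W_T$, which proves the claim.

**Some round succeeds.** A round doubles at most $k^2$ gaps. It therefore multiplies the total weight by at most $1+1/(2k^2)$.

Let $x=\lceil6\ln|\Lambda|\rceil$. If all $k^2x$ rounds had $W_T\ne W$, some label of $T^*$ would be doubled at least $x$ times. This would give

$$2^x\le|\Lambda|\,e^{x/2},$$

which is false because $\ln2-\tfrac12>\tfrac16$. Since every $W_T$ is contained in $W$, the algorithm returns $W$.

**Cost.** There are $O(k^2\log(kd))$ rounds, each with $|T|=O(k^4)$. Lemma 2 and Theorem 2 give the number of sweeps.

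A round also updates $O(kd)$ weights of $O(k^2\log(kd))$ bits each. This takes time $k^{O(1)}d$, and $d=O(\tau)$. The time bound follows. ∎

## F Supplementary Material for Sec. 6

### Proof of Theorem 5

Take a CNF formula with variables $x_1,\dots,x_\nu$. The game has states $h$, $z$ and $y_1,\dots,y_{\nu+1}$, one state per clause, and two states $\ell,\ell'$ per literal $\ell$.

Every action has $\underline F=\{h\}$. Its set $\overline F$ consists of $h$ and the successors listed below.

- The state $h$ leads to $y_1$.
- For $i\le\nu$, the state $y_i$ has two actions, leading to $x_i$ and to $\neg x_i$. Both of these states lead to $y_{i+1}$.
- The state $y_{\nu+1}$ has one action, whose successors are all the clauses.
- A clause has one action for each of its literals $\ell$, leading to $\ell'$.
- Each $\ell'$ leads to $z$, and $z$ leads to $h$.

A Rabin pair $(G,R)$ requires infinitely many visits to $G$ and finitely many to $R$. Use the pair $(\{h\},\{z\})$ and, for each literal $\ell$, the pair $(\{\ell'\},\{\neg\ell\})$.

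Given a satisfying assignment, let Player 0 always choose true literals. An EC without $z$ satisfies the first pair. An EC with $z$ contains some $\ell'$ with $\ell$ true, and it omits $\neg\ell$. So she wins from $h$.

Conversely, suppose she wins from $h$. By (S1) she wins with a positional policy, whose choices at $y_1,\dots,y_\nu$ define an assignment. For each clause, the policy's cycle through all the $y_i$, that clause and $z$ is a reachable EC. The only pair it can satisfy is that of the literal $\ell$ chosen at the clause. So $\neg\ell$ was not chosen in the assignment, and the clause is satisfied. ∎
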